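\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{exa}{Example}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE \bf Balanced Charging in Green Routing Games:\\
Tight Efficiency Bounds without Payments or Idle Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the green routing game, $N$ logistics operators divide their freight between polluting trucks and electric trucks that queue at shared charging stations.
We ask how efficient the game can be made by choosing only the order of service.
For arbitrary operator-specific delay penalties that are continuous, nondecreasing, additive over stations, and known to the stations, we construct a local discipline that uses no payments, never idles, and gives the game a convex exact potential on every network.
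Each minimizer of the potential is a Nash equilibrium.
For every $\gamma\ge1$, its cost is at most $1/(\gamma-1+1/N)$ times the optimal cost of $\gamma$ times the demand, and this factor is tight.
Every equilibrium is such a minimizer if, at each station, the penalties are proportional or the loads have a random component with a density, however small.
Among local rules whose charges are nonnegative, convex in the own load, zero for nonusers, and sufficient to cover the delay cost, none has a better factor at $\gamma=1$, or at any $\gamma>1$ as $N\to\infty$.
For the original game with common delay costs, we determine the worst-case price of anarchy exactly and show that no such factor independent of $N$ exists.
\end{abstract}

\section{INTRODUCTION}

Electrifying road freight moves part of its congestion from roads to charging stations.
An operator that expects a long queue may send an internal combustion engine vehicle (ICEV) instead of an electric vehicle (EV) and pay for the pollution.
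Sasahara, D\'an, Amin, and Sandberg~\cite{Sasahara} formulated this choice as the green routing game.
Its players are large, they have different deadlines, and they pay nothing for a delay that stays within the deadline.
For common delay costs, that work studied uniqueness and computation of equilibria.
It motivated the design of mechanisms that internalize congestion, and it left the theory of the price of anarchy (PoA) open.

The benchmark for such a theory is due to Roughgarden and Tardos~\cite{RT}.
If users are infinitesimal and share the same cost functions, an equilibrium costs no more than an optimal routing of twice the demand.
Large players behave differently~\cite{CCS}, and with polynomial costs their PoA grows faster than exponentially in the degree~\cite{RS}.
Better bounds are known for common costs on parallel and series-parallel networks~\cite{Harks,BFH}.
With player-specific costs, the known bounds depend on the coefficients even for infinitesimal users~\cite{KapoorShin}, and finding an equilibrium is PPAD-complete already in the affine case~\cite{KW}.

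Coordination mechanisms~\cite{CKN} improve equilibria through local service rules.
Priorities in routing were studied in~\cite{FOV}.
For weighted completion times, Cole et al.~\cite{Cole} gave a randomized order that yields a potential game with constant PoA.
Other mechanisms delay jobs deliberately so that they bear their externalities~\cite{BIKM,ACH}.
When the cost of a resource can be divided freely among its users, the Shapley value yields a potential~\cite{KR}, which bounds the cost of the best equilibrium in unsplittable games~\cite{RSch,KS}.
Lateness cannot be divided in this way when deadlines differ, since one operator's penalty cannot be handed to another without money.

This paper shows that the order of service suffices.
We construct a \emph{balanced discipline} for arbitrary continuous nondecreasing penalties that are known to the stations and add up over the stations.
It involves no payments and no idle time, and it makes the game a convex potential game on every network.
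A minimizer of the potential costs at most $N$ times the optimum, and no more than the optimum for $2-1/N$ times the demand.
For player-specific polynomial penalties with nonnegative coefficients and degree at most $p$, it costs at most $p+1$ times the optimum.
Under a regularity condition, which holds for common penalties and also under arbitrarily small noise in the loads, these bounds apply to all equilibria.
We then prove that no local convex rule, even one that uses idle time or transfers between the operators, improves the factor $N$ or the limiting demand factor $2$.

The recursion that defines the discipline is the potential of Hart and Mas-Colell~\cite{HM} for games with nontransferable utility, which generates the egalitarian solution of Kalai and Samet~\cite{KalaiSamet}.
That theory permits free disposal, which here would mean holding trucks for no purpose.
Our main step proves that a queue attains the prescribed costs exactly without doing so.
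We combine this with joint convexity of the potential in the loads.
For proportional penalties the discipline is the weighted Shapley lottery, which is also the randomized order of~\cite{Cole}.

Sec.~\ref{sec:model} adds service disciplines to the game.
Sec.~\ref{sec:design} determines the inefficiency of the original discipline and constructs the balanced one.
Sec.~\ref{sec:ana} proves the upper and lower bounds, and Sec.~\ref{sec:alg} treats distributed computation.
Sec.~\ref{sec:num} gives two examples, and Sec.~\ref{sec:conc} closes the paper.

\subsection*{Notation}
We write $\bR_+=[0,\infty)$ and $t_+=\max\{t,0\}$, and $e_i$ is the $i$th unit vector.
Vector inequalities are componentwise.
For $z=(z^1,\ldots,z^N)\in\bR_+^N$ and an index set $S$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere.
We put $z_{-i}=z-z^ie_i$, $Z=\sum_iz^i$, and $Z_S=\sum_{i\in S}z^i$, and we abbreviate $S\setminus\{i\}$ to $S-i$.

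\section{GREEN ROUTING GAME}
\label{sec:model}

The players form the set $\mc{I}=\{1,\ldots,N\}$ and the stations the set $\mc{R}=\{1,\ldots,R\}$.
Player $i$ chooses $x^i=(x^i_0,x^i_1,\ldots,x^i_R)$ from a set $\mc{X}^i\subset\bR_+^{R+1}$.
Here $x^i_0$ is her ICEV load, which has the unit pollution cost $\alpha^i\ge0$, and $x^i_r$ is her EV load at station $r$.
In the \emph{parallel network} of~\cite{Sasahara}, she has a demand $D^i\ge0$ and
\[
 \textstyle \mc{X}^i=\{x^i\ge0: x^i_0+\sum_{r\in\mc{R}}x^i_r=D^i\}.
\]
In a general network, $\mc{X}^i$ is the set of loads generated by her path flows, so routes may contain several stations and players may have different terminals.
We put $\mc{X}=\prod_i\mc{X}^i$, $x_r=(x^i_r)_{i\in\mc{I}}$, and $X_r=\sum_ix^i_r$.

A unit of player $i$ that is served at station $r$ after $u$ other units incurs the penalty $f^i_r(u)$, as in the position-based model of~\cite{FOV}.
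A deadline corresponds to a penalty that vanishes on an initial interval.
The following assumption is in force throughout.

\begin{assum}\label{as:basic}
Each $\mc{X}^i$ is nonempty, compact, and convex.
Each $f^i_r:\bR_+\to\bR_+$ is continuous and nondecreasing.
\end{assum}

Consider one station with load vector $z\in\bR_+^N$, and omit $r$.
A \emph{plan} for $z$ is a measurable map $a:\bR_+\to\bR_+^N$ with bounded support such that $\sum_ia^i(u)\le1$ and $\int a^i(u)\,du=z^i$.
The value $a^i(u)$ is the share of position $u$ given to player $i$.
Her cost is
\[
 \textstyle k^i(a)=\int_0^\infty f^i(u)a^i(u)\,du .
\]
A \emph{schedule} is a plan without idle time, that is, with $\sum_ia^i=1$ almost everywhere on $[0,Z]$.
Let $W(z)\subset\bR_+^N$ be the set of cost vectors of schedules.
The schedules form a convex weak-$*$ compact set, so $W(z)$ is convex and compact.
The least total penalty at the station is
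\[
 \textstyle C(z)=\min_{w\in W(z)}\sum_iw^i .
\]

\begin{defin}[Discipline]
A discipline selects a schedule from the penalties and the loads at a single station.
Its cost vector is denoted by $\xi(z)\in W(z)$.
\end{defin}

The \emph{mixed discipline} sets $a^i=z^i/Z$ on $[0,Z]$, as first-come first-served does when the fleets arrive well mixed.
It gives $\xi^i(z)=z^ic^i(Z)$ with $c^i(Z)=Z^{-1}\int_0^Zf^i(u)\,du$.
Every game of~\cite{Sasahara} arises in this way, by taking $f^i_r(u)=(uc^i_r(u))'$ for its delay costs $c^i_r$.

We also allow an \emph{unplanned load} $\omega_r$ at each station.
It is a bounded random vector in $\bR_+^N$, realized after the routing decisions and before service.
The deterministic game is the case $\omega=0$.
The cost of player $i$ is
\begin{equation}\label{eq:J}
 \textstyle J^i(x)=\alpha^ix^i_0+\sum_{r\in\mc{R}}\bE\,\xi^i_r(x_r+\omega_r),
\end{equation}
and the social cost is $J=\sum_iJ^i$.
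A profile $x\in\mc{X}$ is a Nash equilibrium (NE) if no player can lower her cost by changing only her own action.

The benchmark is a planner who controls both routing and service, and who must carry $\gamma\ge1$ times the load:
\[
 \OPT(\gamma)=\min_{y\in\mc{X}}\ \sum_{i}\gamma\alpha^iy^i_0+\sum_{r}\bE\,C_r(\gamma(y_r+\omega_r)).
\]
The PoA is the supremum of $J(x)/\OPT(1)$ over the NE.

\emph{Remark:}
Penalties add up over the stations.
On a route with several stops, this describes a time allowance for each stop rather than a single end-to-end deadline.

\section{DISCIPLINE DESIGN}
\label{sec:design}

\subsection{Inefficiency of the Mixed Discipline}

In this subsection the network is parallel, $\omega=0$, and the discipline is the mixed one.
Different deadlines already rule out every bound.

\begin{exa}
Fix $\gamma\ge1$.
Take one station, positive pollution costs, and $(D^1,D^2)=(1,2\gamma)$.
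Let $f^1$ vanish exactly on $[0,\gamma]$ and $f^2$ exactly on $[0,\gamma+2\gamma^2]$.
At any NE player 2 uses only EVs, so player 1 has a positive cost whatever she does.
Serving player 1 first gives $\OPT(\gamma)=0$.
\end{exa}

For common delay costs the worst case can be computed exactly.
When the pollution costs are equal, the first bound below is the bound $N$ of Harks~\cite{Harks}.

\begin{prop}\label{prop:mixed}
Consider games in which $c^i_r=c_r$ is independent of $i$, convex, and continuously differentiable.
\begin{enumerate}
\item[(i)] For fixed positive $\alpha^1,\ldots,\alpha^N$, the supremum of the PoA is $\rho:=\sum_i\alpha^i/\min_i\alpha^i$.
\item[(ii)] For $N\ge2$ and $\gamma\ge1$, the supremum of $J(x)/\OPT(\gamma)$ over the NE of such games is at least $(N-1)/(4\gamma^3)$, even with one station.
\end{enumerate}
\end{prop}
\begin{proof}
Let $x$ be a NE, let $y\in\mc{X}$ have totals $Y_r$, and put $F_r(X)=Xc_r(X)$.
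The marginal costs of player $i$ are $\alpha^i$ and $c_r(X_r)+x^i_rc_r'(X_r)$.
Their minimum $\lambda^i\ge0$ is attained by every option that she uses.
Let $\Lambda=\sum_i\lambda^i$.
Summing over all players gives $\Lambda\le NF_r'(X_r)$.
If $X_r>0$, summing over the users of $r$ gives $\Lambda\ge F_r'(X_r)$.
Apply the first inequality when $Y_r\ge X_r$ and the second otherwise.
Since $F_r$ is convex and nonnegative, we obtain
\[
 F_r(X_r)+\Lambda(Y_r-X_r)\le NF_r(Y_r)\le\rho F_r(Y_r).
\]
Moreover, $\sum_i\alpha^ix^i_0\le\Lambda X_0$ and $\Lambda Y_0\le\rho\sum_i\alpha^iy^i_0$.
Both profiles carry the same total demand, so adding these inequalities yields $J(x)\le\rho J(y)$.
With common penalties all schedules have the same total cost, and hence the PoA is at most $\rho$.

For the lower bounds take one station and a small $u>0$.
Let $c$ be smooth, convex, and equal to $(X-\chi)_+$ whenever $|X-\chi|\ge u^2$.
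At $X_1=\chi+u$, the marginal EV cost of player $i$ is $u+x^i_1$.
Hence a profile with this total and with $\alpha^i=u+x^i_1$ for all $i$ is a NE.

For (i), let $x^i_1=D^i=\alpha^i-u$ and $\chi=X_1-u$.
Then $J(x)=u\sum_i(\alpha^i-u)$.
Moving $u+u^2$ units to the cheapest ICEVs gives $\OPT(1)\le(u+u^2)\min_i\alpha^i$.
Let $u\to0$.

For (ii), let $D^1=2$ and $x^1_1=1$, and let $x^i_1=D^i=2\gamma/(N-1)$ for $i\ge2$.
Put $\alpha^i=u+x^i_1$ and $\chi=1+2\gamma-u$.
Then $J(x)\ge\alpha^1x^1_0\ge1$.
The planner can send the $2\gamma$ units of player 1 by EV at no cost and the rest by ICEV.
Thus $\OPT(\gamma)\le2\gamma^2(u+2\gamma/(N-1))$, and we again let $u\to0$.
\end{proof}

The worst case therefore depends only on the ratios of the pollution costs.
A common surcharge lowers it toward $N$, whereas a common multiplier leaves it unchanged.
For the costs $(0.5,1.5)$ in the numerical study of~\cite{Sasahara} the bound is $4$, so the value $187.6$ reported there cannot arise from the parameters as printed.

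The game in (ii) is an ordinary routing game with one shared link and one private constant link per player.
For $N\ge34$ it violates the doubled-demand guarantee, although an extension of that guarantee to splittable players is stated in~\cite{RT}.
Its station always minimizes its own total penalty, so optimizing each queue separately does not remove the problem.

\subsection{The Balanced Discipline}

Fix a station.
Put $\Phi_\emptyset=0$, and for nonempty $S\subset\mc{I}$ define
\begin{equation}\label{eq:rec}
 \Phi_S(z)=\min_{w\in W(z_S)}\ \max_{i\in S}\ \{w^i+\Phi_{S-i}(z)\}.
\end{equation}
This function depends only on $z_S$.
Let $\Phi=\Phi_{\mc{I}}$.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}
\item[(i)] For every $z\in\bR_+^N$ there is a schedule whose costs are exactly
\begin{equation}\label{eq:xi}
 \xi^i(z)=\Phi(z)-\Phi(z_{-i}),\quad i\in\mc{I}.
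\end{equation}
\item[(ii)] $0\le\Phi\le C$.
\item[(iii)] $\Phi$ is convex on $\bR_+^N$ and Lipschitz on bounded sets.
\end{enumerate}
\end{theorem}

A discipline that selects such a schedule is called \emph{balanced}.
The name reflects the identity $\xi^i(z)-\xi^i(z_{-j})=\xi^j(z)-\xi^j(z_{-i})$, which says that any two operators harm each other equally.

The proof needs three lemmas.
The first moves a group of players to the front or to the back of the queue.

\begin{lem}\label{lem:move}
Let $a$ be a plan for $z$ that vanishes outside $[0,L]$, and let $Q\subset\mc{I}$.
There is a schedule $b$ for $z_Q$ such that $b$ and its translate $\tilde b$ to $[L-Z_Q,L]$ satisfy
\[
 k^i(b)\le k^i(a)\le k^i(\tilde b),\quad\forall i\in Q.
\]
\end{lem}
\begin{proof}
Put $m(u)=\int_0^u\sum_{j\in Q}a^j(v)\,dv$.
The images under $m$ of the measures $a^i(u)\,du$, $i\in Q$, add up to Lebesgue measure on $[0,Z_Q]$.
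Their densities therefore form a schedule $b$ for $z_Q$, and
\[
 \textstyle k^i(b)=\int f^i(m(u))a^i(u)\,du .
\]
The same formula holds for $\tilde b$ with $m(u)+L-Z_Q$ in place of $m(u)$.
Since $\sum_ja^j\le1$, we have $m(u)\le u\le m(u)+L-Z_Q$ on $[0,L]$.
The claim follows because $f^i$ is nondecreasing.
\end{proof}

We say that $b$ \emph{advances} $Q$ and that $\tilde b$ \emph{postpones} $Q$.
These operations show that $W(z)$ contains every vector lying between two of its members.

\begin{lem}\label{lem:between}
If $\underline w,\overline w\in W(z)$ and $\underline w\le v\le\overline w$, then $v\in W(z)$.
\end{lem}
\begin{proof}
Otherwise, since $W(z)$ is convex and compact, some $\nu\in\bR^N$ satisfies $\nu^{\sf T}v>\nu^{\sf T}w$ for all $w\in W(z)$.
Let $Q=\{i:\nu^i\le0\}$.
Fill $[0,Z_Q]$ by advancing $Q$ in a schedule with costs $\underline w$.
Fill $[Z_Q,Z]$ by postponing $\mc{I}\setminus Q$ in a schedule with costs $\overline w$.
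The result is a schedule for $z$ whose costs satisfy $w^i\le v^i$ on $Q$ and $w^i\ge v^i$ elsewhere.
Then $\nu^{\sf T}w\ge\nu^{\sf T}v$, a contradiction.
\end{proof}

The recursion supplies a schedule whose costs are at most the desired ones.
The next lemma uses its dual problem to build a schedule whose costs are at least the desired ones.

\begin{lem}\label{lem:exact}
Fix $z$.
Put $\xi^i_S=\Phi_S(z)-\Phi_{S-i}(z)$ for $i\in S$ and $\xi^i_S=0$ for $i\notin S$.
Then $\xi_S\in W(z_S)$ for every $S\subset\mc{I}$.
\end{lem}
\begin{proof}
We use induction on $|S|$ and omit the argument $z$.
The empty set is trivial.
For $S\ne\emptyset$, a minimizer $\underline w$ in~\eqref{eq:rec} satisfies $\underline w\le\xi_S$.
By Lemma~\ref{lem:between}, it suffices to find $\overline w\in W(z_S)$ with $\overline w\ge\xi_S$.

The minimax theorem for biaffine functions on compact convex sets gives a probability vector $\lambda$ on $S$ with
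\[
 \Phi_S=\min_{w\in W(z_S)}\sum_{j\in S}\lambda^j(w^j+\Phi_{S-j}).
\]
Let $B=\{j:\lambda^j>0\}$, $A=S\setminus B$, and $g=\min_{w\in W(z_B)}\lambda^{\sf T}w$.
For every $T\supset B$, the minimum of $\lambda^{\sf T}w$ over $W(z_T)$ also equals $g$.
Indeed, advancing $B$ does not increase this sum, and a schedule for $z_B$ can be extended by serving the others last.
Consequently,
\begin{align}
 \Phi_S&=g+\textstyle\sum_{j\in B}\lambda^j\Phi_{S-j},\label{eq:d1}\\
 \Phi_{S-i}&\ge g+\textstyle\sum_{j\in B}\lambda^j\Phi_{S-i-j},\quad\forall i\in A.\label{eq:d2}
\end{align}
In~\eqref{eq:d2} we bounded the maximum in the definition of $\Phi_{S-i}$ from below by the $\lambda$-average.
Equation~\eqref{eq:d1} says that $\lambda^{\sf T}\xi_S=g$.
Subtracting~\eqref{eq:d2} from~\eqref{eq:d1} gives
\begin{equation}\label{eq:d3}
 \textstyle\xi^i_S\le\sum_{j\in B}\lambda^j\xi^i_{S-j},\quad\forall i\in A.
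\end{equation}

We now construct the schedule.
Fill $[0,Z_B]$ by advancing $B$ in a schedule with costs $\underline w$.
The resulting costs $v\in W(z_B)$ satisfy $v^j\le\xi^j_S$ on $B$, while $\lambda^{\sf T}v\ge g=\lambda^{\sf T}\xi_S$.
Since $\lambda$ is positive on $B$, we get $v^j=\xi^j_S$ for all $j\in B$.

For each $j\in B$, the induction hypothesis gives a schedule for $z_{S-j}$ with costs $\xi_{S-j}$.
It vanishes outside $[0,Z_S]$, so we can postpone $A$ in it to $[Z_B,Z_S]$.
Fill this interval with the $\lambda$-average of the postponed plans.
Each $i\in A$ then has a cost of at least $\sum_{j\in B}\lambda^j\xi^i_{S-j}$, which is at least $\xi^i_S$ by~\eqref{eq:d3}.
The two parts together form a schedule for $z_S$ with costs $\overline w\ge\xi_S$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:disc}:}
(i) A player without load has zero cost in every schedule.
Lemma~\ref{lem:exact} applied to $z_{-i}$ therefore gives $\Phi(z_{-i})=\Phi_{\mc{I}-i}(z)$.
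The claim is now Lemma~\ref{lem:exact} with $S=\mc{I}$.

(ii) Nonnegativity is clear.
We show $\Phi_S(z)\le C(z_S)$ by induction.
Let $w\in W(z_S)$ attain $C(z_S)$.
Advancing $S-i$ gives $C(z_{S-i})\le C(z_S)-w^i$.
Hence $w^i+\Phi_{S-i}(z)\le C(z_S)$ for every $i\in S$, and we use this $w$ in~\eqref{eq:rec}.

(iii) Suppose that each $\Phi_{S-i}$, $i\in S$, is convex.
Let the schedules $a$ and $a'$ attain $\Phi_S(z)$ and $\Phi_S(z')$, and let $z''=\theta z+(1-\theta)z'$ with $\theta\in[0,1]$.
Then $\theta a+(1-\theta)a'$ is a plan for $z''_S$.
Advancing $S$ in it gives $w\in W(z''_S)$ with $w\le\theta k(a)+(1-\theta)k(a')$.
Thus
\[
 w^i+\Phi_{S-i}(z'')\le\theta\Phi_S(z)+(1-\theta)\Phi_S(z'),\quad\forall i\in S,
\]
and $\Phi_S$ is convex.
By induction, so is $\Phi$.

By (i), the convex function $t\mapsto\Phi(z_{-i}+te_i)$ is minimized at $t=0$, so it is nondecreasing.
By (ii), its slopes on $[0,L]$ are at most $C(z_{-i}+(L+1)e_i)$.
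This is bounded when $z$ and $L$ are bounded, which proves the Lipschitz property.
\hfill$\square$

For proportional penalties the discipline is a lottery.

\begin{prop}\label{prop:lottery}
Suppose that $f^i=\kappa^if$ with $\kappa^i>0$ for all $i$.
Then $\Phi$ is continuously differentiable on $\bR_+^N$.
The costs~\eqref{eq:xi} are the expected costs of the following rule: choose the operator to be served last with probability proportional to $1/\kappa^i$, and order the others recursively.
\end{prop}
\begin{proof}
Let $F(u)=\int_0^uf(v)\,dv$ and $K_S=\sum_{i\in S}1/\kappa^i$.
Every $w\in W(z_S)$ satisfies $\sum_iw^i/\kappa^i=F(Z_S)$.
Hence Lemma~\ref{lem:exact} gives
\begin{equation}\label{eq:lin}
 \textstyle K_S\Phi_S=F(Z_S)+\sum_{i\in S}\Phi_{S-i}/\kappa^i,
\end{equation}
and differentiability follows by induction.
Subtracting~\eqref{eq:lin} for $S-j$ from~\eqref{eq:lin} for $S$ yields
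\[
 \textstyle K_S\xi^j_S=F(Z_S)-F(Z_{S-j})+\sum_{i\in S-j}\xi^j_{S-i}/\kappa^i .
\]
Player $j$ incurs $\kappa^j(F(Z_S)-F(Z_{S-j}))$ when she is last, so her expected cost under the lottery obeys the same recursion.
\end{proof}

\section{EQUILIBRIUM ANALYSIS}
\label{sec:ana}

\subsection{Inefficiency of the Balanced Discipline}

Let every station use the balanced discipline.
For $\gamma\ge0$ define
\[
 P_\gamma(x)=\sum_i\gamma\alpha^ix^i_0+\sum_r\bE\,\Phi_r(\gamma(x_r+\omega_r)),
\]
and put $P=P_1$.
The function $P$ is convex, but Theorem~\ref{thm:disc} does not assert that it is differentiable.
The following regularity condition ensures that it is.

\begin{assum}\label{as:reg}
At each station $r$, either the penalties $f^i_r$ are positive multiples of one function, or $\omega_r$ has a density on $\bR_+^N$.
\end{assum}

The first alternative includes the common delay costs analyzed in~\cite{Sasahara}.
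The second places no further restriction on the penalties, and $\omega_r$ may be arbitrarily small.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:basic} hold, and let every station use the balanced discipline.
\begin{enumerate}
\item[(i)] $P$ has a minimizer on $\mc{X}$, and every minimizer is a NE.
If Assumption~\ref{as:reg} also holds, every NE is a minimizer.
\item[(ii)] Every minimizer $x$ satisfies
\begin{equation}\label{eq:main}
 J(x)\le\frac{\OPT(\gamma)}{\gamma-1+1/N},\quad\forall\gamma\ge1 .
\end{equation}
For each $N$ and $\gamma$ the factor is tight, even with one station, a common penalty, and $\omega=0$.
\item[(iii)] Let $p\ge0$, and suppose that $f^i_r(su)\le s^pf^i_r(u)$ for all $i$, $r$, $u\ge0$, and $s\ge1$.
Then every minimizer $x$ satisfies
\[
 J(x)\le N\bigl(1-(1-1/N)^{p+1}\bigr)\OPT(1),
\]
and this factor is at most $p+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
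(i) The function $P$ is continuous and $\mc{X}$ is compact, so a minimizer exists.
By~\eqref{eq:J} and~\eqref{eq:xi}, the difference $J^i-P$ does not depend on $x^i$.
Thus $P$ is an exact potential~\cite{MS}, and its minimizers are NE.

Under Assumption~\ref{as:reg}, for each $x$ the function $\Phi_r$ is almost surely differentiable at $x_r+\omega_r$.
In the first alternative this follows from Proposition~\ref{prop:lottery}.
In the second it holds because a convex function is differentiable almost everywhere.
By the Lipschitz property and dominated convergence, the derivative of $P$ at $x$ toward any $y\in\mc{X}$ is $\nabla P(x)^{\sf T}(y-x)$, where $\nabla P(x)$ consists of the numbers $\alpha^i$ and the vectors $\bE\nabla\Phi_r(x_r+\omega_r)$.
At a NE we have $\nabla_iP(x)^{\sf T}(y^i-x^i)\ge0$ for every $i$.
Summing over $i$ and using convexity gives $P(y)\ge P(x)$.

(ii) Put $t=1-1/N$.
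Every load vector satisfies $tz=N^{-1}\sum_iz_{-i}$.
Convexity and~\eqref{eq:xi} therefore give
\[
 \textstyle\Phi_r(tz)\le\Phi_r(z)-N^{-1}\sum_i\xi^i_r(z).
\]
Taking expectations, summing over the stations, and adding the pollution costs, we obtain
\begin{equation}\label{eq:shrink}
 0\le P_t(x)\le P(x)-J(x)/N .
\end{equation}

Let $V(\gamma)=\min_{y\in\mc{X}}P_\gamma(y)$.
Theorem~\ref{thm:disc}(ii) gives $V(\gamma)\le\OPT(\gamma)$ for $\gamma\ge1$.
The function $V$ is convex on $\bR_+$.
To see this, let $\gamma=\theta\gamma'+(1-\theta)\gamma''>0$ with $\theta\in[0,1]$, and let $y'$ and $y''$ attain $V(\gamma')$ and $V(\gamma'')$.
The profile $y=(\theta\gamma'y'+(1-\theta)\gamma''y'')/\gamma$ lies in $\mc{X}$, and
\[
 \gamma(y_r+\omega_r)=\theta\gamma'(y'_r+\omega_r)+(1-\theta)\gamma''(y''_r+\omega_r).
\]
Hence $P_\gamma(y)\le\theta V(\gamma')+(1-\theta)V(\gamma'')$.

If $x$ minimizes $P$, then~\eqref{eq:shrink} gives both $V(1)\ge J(x)/N$ and $V(1)-V(t)\ge J(x)/N$.
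For $\gamma\ge1$ we conclude that
\begin{align*}
 \OPT(\gamma)&\ge V(1)+(\gamma-1)\frac{V(1)-V(t)}{1-t}\\
 &\ge(1/N+\gamma-1)J(x).
\end{align*}

For tightness take one station, $D^i=1$, $\alpha^i=1/N$, and the common penalty $f(u)=\min\{1,(u-N+1)_+/\eta\}$ with $0<\eta<1$.
Any $N-1$ players fit into the penalty-free interval, so~\eqref{eq:lin} gives $\xi^i(z)=F(Z)/N$ for all feasible loads.
The slope of this cost is at most $\alpha^i$.
Thus using only EVs is a NE, hence a minimizer by (i), and it has $J=F(N)=1-\eta/2$.
Sending $N-1$ units by EV and the rest by ICEV gives $\OPT(\gamma)\le\gamma-1+1/N$.
Let $\eta\to0$.

(iii) If $a$ is a schedule for $z$ and $s\ge1$, then $u\mapsto a(u/s)$ is a schedule for $sz$ with costs at most $s^{p+1}k(a)$.
Induction in~\eqref{eq:rec} gives $\Phi_r(sz)\le s^{p+1}\Phi_r(z)$.
Hence $P_t(x)\ge t^{p+1}P(x)$, which is trivial when $t=0$.
By~\eqref{eq:shrink}, $J(x)\le N(1-t^{p+1})P(x)$, and $P(x)\le\OPT(1)$.
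Bernoulli's inequality bounds the factor by $p+1$.
\end{proof}

Taking $\gamma=1$ in~\eqref{eq:main} gives the factor $N$, and taking $\gamma=2-1/N$ gives the factor $1$.
In particular, suppose that Assumption~\ref{as:reg} holds and that a planner could carry all freight by EV without a penalty.
Then any positive pollution costs make every NE do the same.

\emph{Remark:}
Without Assumption~\ref{as:reg}, the bounds are claimed only for minimizers of $P$.
For $\omega=0$, these include every limit of NE of games whose unplanned loads have densities and shrink uniformly to zero, because the potentials converge uniformly.
If the action sets are compact but not convex, as with indivisible trucks, the proof still shows that minimizers are NE and satisfy (iii) and the case $\gamma=1$ of~\eqref{eq:main}.

\subsection{Optimality among Local Convex Rules}

We now allow the stations more instruments than the order of service.

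\begin{defin}[Local Convex Rule]
A local convex rule assigns to each $N$ and each penalty profile of a station charges $\xi^i:\bR_+^N\to\bR_+$ such that
\begin{itemize}
\item $\sum_i\xi^i(z)\ge C(z)$,
\item $\xi^i(z)=0$ whenever $z^i=0$,
\item $\xi^i$ is convex in $z^i$.
\end{itemize}
\end{defin}

The players' costs are again given by~\eqref{eq:J}, and all charges count toward $J$.
Such a rule may insert idle time, transfer money between operators, and treat operators differently.
It does not see their demands or pollution costs.
Convexity is the usual condition that keeps each player's problem convex, and the balanced discipline satisfies all three requirements.

Consider $N$-player parallel networks with one station, a common penalty, and $\omega=0$.
For a given rule, let $\rho_N(\gamma)$ be the infimum of the constants $\rho$ such that $J(x)\le\rho\,\OPT(\gamma)$ at every NE of every such game.
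These games satisfy Assumption~\ref{as:reg}, so the balanced discipline has $\rho_N(\gamma)=1/(\gamma-1+1/N)$.

\begin{theorem}\label{thm:lower}
Every local convex rule satisfies
\begin{enumerate}
\item[(i)] $\rho_N(1)\ge N$ for every $N$,
\item[(ii)] $\liminf_{N\to\infty}\rho_N(\gamma)\ge1/(\gamma-1)$ for every $\gamma>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the common penalty $f(u)=\min\{1,(u-1)_+/\eta\}$ with $\eta>0$.
Its integral $F$ satisfies $C(z)=F(Z)\le(Z-1)_+$.
Put $\Xi=\sum_i\xi^i$, and let $\mu^i(z)\ge0$ be the right derivative of $\xi^i$ with respect to $z^i$.
Both parts rest on the following consequence of convexity.
If $D^i=z^i$ and $\alpha^i\ge\mu^i(z)$ whenever $z^i>0$, then using only EVs is a NE with social cost $\Xi(z)$.

(i) Suppose that $\rho=\rho_N(1)$ is finite.
Write $u=Z-1$ and
\[
 \Omega=\{z:\ u>0,\ z^i\ge u\ \ \forall i\in\mc{I}\}.
\]
For $z\in\Omega$ take $\alpha^i=\mu^i(z)$.
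The planner can use only EVs, or move $u$ units of any one player to ICEVs.
Therefore
\begin{equation}\label{eq:two}
 \Xi(z)\le\rho u,\qquad\Xi(z)\le\rho u\mu^i(z),\quad\forall i\in\mc{I}.
\end{equation}
Since $\Xi(z)\ge F(Z)>0$, we have $\rho>0$.

Define $G_0(u)=F(1+u)$ and $G_{n+1}(u)=\int_0^uG_n(v)v^{-1}dv$.
We claim that $\Xi(z)\ge(N/\rho)^nG_n(u)$ on $\Omega$.
For $n=0$ this is $\Xi\ge C$.
For $0<v\le u$, the point $z-(u-v)e_i$ lies in $\Omega$ and has total load $1+v$.
The claim for $n$ and~\eqref{eq:two} then give
\[
 \xi^i(z)\ge\int_0^u\!\mu^i(z-(u-v)e_i)\,dv\ge\frac{N^n}{\rho^{n+1}}G_{n+1}(u).
\]
Summing over $i$ proves the claim for $n+1$.

Fix $z\in\Omega$.
By~\eqref{eq:two}, $(N/\rho)^nG_n(u)\le\rho u$ for all $n$ and $\eta$.
As $\eta\downarrow0$, monotone convergence and induction give $G_n(u)\uparrow u$.
Thus $(N/\rho)^n\le\rho$ for every $n$, which forces $\rho\ge N$.

(ii) Let $\eta=1$.
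Suppose that $\rho_N(\gamma)\le\rho$ for infinitely many $N$, where $0<\rho<1/(\gamma-1)$, and consider only those $N$.
Choose $\delta>0$ such that
\[
 M:=\frac{1}{\rho\,(\gamma-1/(1+2\delta))}>1 .
\]
For $z^i>0$ take $\alpha^i=(\xi^i(z+z^ie_i)-\xi^i(z))/z^i\ge\mu^i(z)$, and put
\[
 \textstyle H(z)=\sum_i\bigl(\xi^i(z+z^ie_i)-\xi^i(z)\bigr)=\sum_i\alpha^iz^i\ge0.
\]
Using only EVs gives $\OPT(\gamma)\le\gamma Z$.
If $Z\ge1$, sending $z/Z$ by EV and the rest by ICEV gives $\OPT(\gamma)\le(\gamma-1/Z)H(z)$.
Hence
\begin{align}
 \Xi(z)&\le\rho\gamma Z&&\text{for all }z,\label{eq:l1}\\
 H(z)&\ge M\,\Xi(z)&&\text{if }1\le Z\le1+2\delta.\label{eq:l2}
\end{align}

We contradict~\eqref{eq:l2} by drawing the fleet sizes from a truncated St.~Petersburg distribution, known in auction theory as an equal-revenue distribution.
Fix an integer $m\ge1$ and put $h=(1+\delta)/(mN)$.
Independently for each $i$, let $z^i=2^nh$ with probability $2^{-n}$ for $n=1,\ldots,m$, and let $z^i=0$ otherwise.
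Then $\bE Z=1+\delta$.
The variance of $Z$ is at most $2^{m+1}Nh^2$, which tends to zero as $N\to\infty$.

Condition on $z_{-i}$ and write $q_n=\xi^i(z_{-i}+2^nhe_i)\ge0$.
Shifting the summation index gives
\[
 \sum_{n=1}^m2^{-n}(q_{n+1}-q_n)\le\sum_{n=1}^m2^{-n}q_n+2^{-m}q_{m+1}.
\]
For large $N$ we have $2^{m+1}h\le1$.
Then convexity and~\eqref{eq:l1} yield
\[
 2^{-m}q_{m+1}\le2h\,\xi^i(z_{-i}+e_i)\le2h\rho\gamma(1+Z_{\mc{I}-i}).
\]
Taking expectations and summing over $i$, we obtain
\begin{equation}\label{eq:avg}
 \bE H\le\bE\,\Xi+b/m,\quad b:=2\rho\gamma(1+\delta)(2+\delta).
\end{equation}

Let $\mc{E}$ be the event $1+\delta/2\le Z\le1+2\delta$.
By~\eqref{eq:l2}, $\bE H\ge M\,\bE[\Xi\mathbf{1}_{\mc{E}}]$.
Together with~\eqref{eq:l1}, \eqref{eq:avg}, and $\Xi\ge F(Z)$, this gives
\[
 (M-1)F(1+\delta/2)\Pr(\mc{E})\le\rho\gamma\,\bE[Z\mathbf{1}_{\mc{E}^c}]+b/m .
\]
As $N\to\infty$, Chebyshev's inequality gives $\Pr(\mc{E})\to1$, and the Cauchy--Schwarz inequality gives $\bE[Z\mathbf{1}_{\mc{E}^c}]\to0$.
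Thus $(M-1)F(1+\delta/2)\le b/m$ for every $m$.
This is impossible because the left side is positive.
\end{proof}

\section{EQUILIBRIUM COMPUTATION}
\label{sec:alg}

The simultaneous gradient method studied in~\cite{Sasahara} was analyzed there for common delay costs under a curvature condition.
With the balanced discipline and diminishing steps, Assumption~\ref{as:reg} is enough.
Let $\Pi_{\mc{X}^i}$ be the Euclidean projection onto $\mc{X}^i$, and let all players update by
\begin{equation}\label{eq:grad}
 x^i[n+1]=\Pi_{\mc{X}^i}\bigl(x^i[n]-s_n\nabla_iJ^i(x[n])\bigr).
\end{equation}

\begin{prop}
Let Assumptions~\ref{as:basic} and~\ref{as:reg} hold, and let every station use the balanced discipline.
If $s_n>0$, $\sum_ns_n=\infty$, and $\sum_ns_n^2<\infty$, then~\eqref{eq:grad} converges to a NE from every $x[0]\in\mc{X}$.
\end{prop}
\begin{proof}
Since $\nabla_iJ^i=\nabla_iP$, the iteration is the projected gradient method for $P$, and the standard argument applies.
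The gradient is bounded on $\mc{X}$ by some $L$.
For a minimizer $x^*$, the quantity $d_n=\|x[n]-x^*\|^2$ satisfies
\[
 d_{n+1}\le d_n-2s_n\bigl(P(x[n])-P(x^*)\bigr)+s_n^2L^2 .
\]
Hence $d_n$ converges and $\liminf_nP(x[n])=P(x^*)$.
Some subsequence therefore converges to a minimizer.
Choosing that minimizer as $x^*$ gives $d_n\to0$.
\end{proof}

For proportional penalties, a station only has to run the lottery of Proposition~\ref{prop:lottery}.
In general, evaluating~\eqref{eq:rec} takes one linear problem over schedules for each subset of the operators present.
A further linear feasibility problem gives a schedule with the costs~\eqref{eq:xi}.
We do not claim an implementation that is polynomial in $N$.

\section{NUMERICAL EXAMPLE}
\label{sec:num}

\subsection{A Balanced Schedule}
Let $z=(1,1)$, $f^1(u)=2u$, and $f^2(u)=2(u-1)_+$, so that player 1 has the earlier deadline.
The stand-alone costs are $\Phi_{\{1\}}=1$ and $\Phi_{\{2\}}=0$.
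Serving player 1 first gives the costs $(1,1)$, and player 2 bears all of the congestion.

Serving player 2 on $[s,1+s]$ and player 1 on the rest of $[0,2]$ gives $w=(3-2s,s^2)$.
The two terms in~\eqref{eq:rec} agree when $s=\sqrt3-1$.
The concave function $sf^1-f^2$ takes equal values at $s$ and $1+s$, so this schedule minimizes $sw^1+w^2$ and hence solves~\eqref{eq:rec}.
The balanced costs are about $(1.536,0.536)$, and each operator bears the same amount above her stand-alone cost.

\subsection{Inefficiency of NE}
Take one station with the common penalty $f(u)=2(u-10)_+$, demands $(1,10)$, and pollution costs $(0.3,2)$.
The optimum has the EV loads $(0.15,10)$ and costs $0.2775$.

Under the mixed discipline, the marginal EV costs at the loads $(1,10)$ are $32/121$ and $221/121$.
Both are below the pollution costs, so this profile is a NE.
It costs $1$, about $3.60$ times the optimum.
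The balanced discipline tosses a fair coin to decide which operator goes first.
Both players then have the marginal EV cost $(X_1-10)_+$, and the NE has the loads $(0.3,10)$.
It costs $0.3$, about $1.08$ times the optimum.

\section{CONCLUSION}
\label{sec:conc}

The order of service at the charging stations can turn the green routing game into a convex potential game, for different deadlines and on any network with additive penalties.
The minimizers of the potential, and under Assumption~\ref{as:reg} all equilibria, obey the tight bound~\eqref{eq:main}.
No local convex rule improves this bound at the true demand, or at any larger demand in the limit of many operators.
Three questions remain open: whether another discipline can dispense with Assumption~\ref{as:reg}, whether balanced schedules can be found in time polynomial in $N$, and what can be achieved when the penalties are private information.

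\end{document}
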